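\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{When Non-Invasive Inference in Memristive Neural Networks Requires an Odd Activation Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Memristors can store the weights of an Artificial Neural Network (ANN), but the voltages that evaluate the network also change those weights. If the activation function is odd, a simple block signal is known to undo this change. In this paper, we ask how far oddness can be relaxed for flux-controlled memristors and continuously differentiable, strictly increasing, Lipschitz activation functions that vanish at zero. We show that (1) a bounded real-analytic activation function allows non-invasive inference for all networks and all admissible memristors if and only if it is odd, even when the input may be tailored to the circuit. The counterexamples have two hidden layers. They need small memductances if the weights are positive, and exist for every admissible memristor if weights are stored in pairs. For positive weights, we further show that (2) with one hidden layer and unrestricted input amplitude, every bounded activation function works; (3) at any depth and for almost all weights, it suffices that the slope at zero is positive and the first nonlinear Taylor term has odd order; and (4) an input that presents a vector of mixed signs and restores all circuits forces oddness, without analyticity. The results are applied to an academic example and to common activation functions.
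\end{abstract}

\begin{IEEEkeywords}
Memristors, crossbar arrays, artificial neural networks, non-invasive inference, controllability.
\end{IEEEkeywords}

\section{INTRODUCTION}
Much of the energy that a digital computer spends on an Artificial Neural Network (ANN) goes into moving weights between memory and processor. In-memory computing avoids this by storing the weights as conductances in crossbar arrays, where Kirchhoff's laws carry out the matrix-vector products \cite{Sebastian}. Memristors \cite{Chua} are natural elements for such arrays, since their conductance can be tuned and is retained without power.

This tunability has a cost. Every voltage changes an ideal memristor, so evaluating the network disturbs its weights. For a single device, a standard remedy is a read signal with zero net flux \cite{Ho}, and the same idea works for a crossbar array \cite{HWB24}. Multilayer networks are harder, because the voltages on the inner arrays are generated by neurons and cannot be chosen freely. Heidema, van Waarde, and Besselink \cite{HWB25} overcame this for \emph{odd} activation functions. They showed that the symmetry of a block signal then passes through all layers, so that the network is evaluated and every memristor returns to its initial state. Such inference is called \emph{non-invasive}.

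That argument does not tell us whether oddness is needed. The inference problem of \cite{HWB25} allows any waveform, of any duration, designed with full knowledge of the circuit. One might expect this freedom to compensate for an asymmetric neuron. The question is relevant because many activation functions in use are not odd, and because an offset in a neuron circuit destroys the oddness of the others.

We make four contributions. (1) We show that the inference theorem of \cite{HWB25} extends to no bounded real-analytic activation function that is not odd. For each such function, we construct a circuit with two hidden layers and small memductances in which a linear combination of fluxes increases under every nonzero input. If weights are stored in pairs of memristors, the memductances need not be small. (2) For one hidden layer and unrestricted input amplitude, we show that every input can be undone if and only if the activation function is linear or crosses its tangent at the origin. (3) For any depth and almost all weights, we replace oddness by a condition at the origin alone: the slope is positive and the first nonlinear Taylor term has odd order. Even order does not suffice. (4) We show that oddness is necessary, without analyticity, if the input presents a vector of mixed signs and may depend neither on the weights nor on the memristor. Results (2)--(4) concern the basic model of \cite{HWB25}, in which weights are positive.

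Our tools have several sources. We use coordinates in the spirit of flux-charge analysis \cite{CF}. That even-order terms create a signed drift, whereas odd-order terms can be steered both ways, is a central theme of local controllability \cite{Sussmann,BM18,BM26}. The use of Brouwer's theorem to make approximate motions exact is also standard there \cite{Coron}. Our obstructions hold for arbitrarily long inputs, and our memductance curves are only assumed to be Lipschitz, so we give direct proofs. We also borrow a differencing argument for ridge functions \cite{DS} and the Fourier approach to independence of translates \cite{ER}.

Section~\ref{sec:model} describes the circuits and Section~\ref{sec:problem} states the problem. Section~\ref{sec:obs} constructs the counterexamples. Section~\ref{sec:rest} treats inference without oddness, and Section~\ref{sec:univ} treats inputs that do not depend on the circuit. Examples and conclusions follow in Sections~\ref{sec:app} and~\ref{sec:concl}.

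\textit{Notation}: We write $[n]=\{1,\ldots,n\}$ and let $\one$ be a vector of ones. Scalar functions act entrywise on vectors and matrices, and $\|\cdot\|$ is the largest absolute value of an entry. For $b\in\{0,1\}^d$, the number of ones in $b$ is $|b|$.

\section{MEMRISTIVE NEURAL NETWORKS}\label{sec:model}
\subsection{Artificial neural networks}
An ANN with widths $(n_0,\ldots,n_L)$ and weights $\hat M^\ell\in\R^{n_\ell\times n_{\ell-1}}$ has $L-1$ hidden layers and computes
\[
h(\hat u)=\sigma\big(\hat M^L\sigma(\cdots\sigma(\hat M^1\hat u))\big).
\]
We take $L\geq2$ and keep the assumptions of \cite{HWB25}, except that oddness is weakened to $\sigma(0)=0$. Without the latter, the circuit below would drift at zero input.

\begin{assumption}\label{as:sigma}
The function $\sigma:\R\to\R$ is continuously differentiable, strictly increasing, and $\eta$-Lipschitz, with $\sigma(0)=0$.
\end{assumption}

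We denote the slope at the origin and the deviation from the tangent by
\[
s=\sigma'(0),\qquad \rho(x)=\sigma(x)-sx.
\]

\subsection{Memristors}
A flux-controlled memristor with flux $\varphi$ carries the charge $g(\varphi)$. A voltage $V$ gives $\dot\varphi=V$ and the current $W(\varphi)V$, where $W=g'$ is the \emph{memductance}.

\begin{assumption}\label{as:W}
The function $W$ is strictly increasing and $\beta$-Lipschitz. Its limits $W_\pm$ at $\pm\infty$ satisfy $0<W_-<W_+<\infty$.
\end{assumption}

We call such memristors \emph{admissible}. They are the ones considered in \cite{HWB25}. Assumptions~\ref{as:sigma} and~\ref{as:W} are in force in all lemmas and theorems.

\subsection{Circuit implementation}
In \cite{HWB25}, layer $\ell$ is a crossbar array of identical memristors with flux matrix $\varphi^\ell\in\R^{n_\ell\times n_{\ell-1}}$, column voltages $P^{\ell-1}$, and row currents $J^\ell$. During inference all switches are closed, and
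\begin{equation}\label{eq:circuit}
\begin{aligned}
\dot\varphi^\ell&=\one(P^{\ell-1})^\top, & J^\ell&=W(\varphi^\ell)P^{\ell-1},\\
P^\ell&=\sigma(J^\ell), & \ell&\in[L],
\end{aligned}
\end{equation}
with input $P^0=u$ and output $y=P^L$. For given $\sigma$, a \emph{circuit} is a choice of widths, an admissible memristor, and initial fluxes $\varphi_0^\ell$. It implements the ANN with $\hat M^\ell=W(\varphi_0^\ell)$.

Fix an amplitude limit $U\in(0,\infty]$. An \emph{input} is a bounded, piecewise continuous, right-continuous function $u:[0,T)\to\R^{n_0}$ with $\|u(t)\|\le U$. The case $U=\infty$ is that of \cite{HWB25}. Right-continuity excludes signals that are nonzero at isolated instants only. Note that
\[
\|P^1\|\le\bar P:=\sup\{|\sigma(x)| : |x|\le n_0W_+U\}.
\]
If $\sigma$ is bounded or $U<\infty$, then $\bar P$ is finite and, for fixed $n_0$,
\begin{equation}\label{eq:small}
W_+\bar P\to0\quad\text{as }W_+\to0.
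\end{equation}

\begin{remark}\label{rem:pairs}
The weights in \eqref{eq:circuit} are positive. In \cite[Remark~4]{HWB25}, signed weights are stored in \emph{pairs} of memristors on a common column. Then $W(\varphi^\ell)$ is replaced by $W(\varphi^{\ell,+})-W(\varphi^{\ell,-})$, and both flux matrices have derivative $\one(P^{\ell-1})^\top$. We use this variant only where we say so.
\end{remark}

\subsection{Flux-charge coordinates}
Let $p^\ell(t)=\int_0^tP^\ell$ for $0\le\ell<L$, so that $\varphi^\ell=\varphi^\ell_0+\one(p^{\ell-1})^\top$. Put $p=p^0$ and
\begin{equation}\label{eq:z}
z^\ell=p^\ell-s\,g(\varphi^\ell)\one,\qquad \ell\in[L-1].
\end{equation}
The change from $(p^0,\ldots,p^{L-1})$ to $(p,z)$, where $z=(z^1,\ldots,z^{L-1})$, is triangular and Lipschitz with a Lipschitz inverse. As $g(\varphi^\ell)\one$ has time derivative $J^\ell$, we obtain
\begin{equation}\label{eq:pz}
\dot p=u,\qquad \dot z^\ell=\rho(J^\ell)=:F^\ell(p,z,u).
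\end{equation}
Here, $F^\ell$ does not depend on $z^\ell,\ldots,z^{L-1}$. When $u$ ranges over a bounded set, $F=(F^1,\ldots,F^{L-1})$ is bounded and Lipschitz. Moreover, $\|J^\ell\|$ is at most a constant times $\|u\|$, and $\rho(x)=o(x)$ at zero. Hence,
\begin{equation}\label{eq:slow}
\|F(p,z,u)\|\le\|u\|\,\omega(\|u\|)
\end{equation}
for all $(p,z)$, where $\omega$ is bounded and nondecreasing, and tends to zero at zero.

\section{PROBLEM STATEMENT}\label{sec:problem}
An input on $[0,T)$ is \emph{restoring} if $\varphi^\ell(T)=\varphi_0^\ell$ for all $\ell\in[L]$. Equivalently, $(p,z)$ returns to its initial value. The following is \cite[Problem~1]{HWB25}, with the optional limit $U$.

\begin{problem}[Inference problem]\label{prob}
Given a circuit, find $T>0$ and maps $\Lambda_{\rm enc}$ and $\Lambda_{\rm dec}$ such that, for every $\hat u\in\R^{n_0}$ with $\|\hat u\|\le U$,
\begin{enumerate}
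\item $\Lambda_{\rm enc}(\hat u)$ is a restoring input on $[0,T)$;
\item the resulting output satisfies $\Lambda_{\rm dec}(y)=h(\hat u)$.
\end{enumerate}
\end{problem}

Both maps may depend on the circuit. If $\sigma$ is odd, then \cite[Theorem~1]{HWB25} solves the problem for every circuit. The input takes the values $-\hat u,\hat u,-\hat u$ for durations $\tau,2\tau,\tau$, with any $\tau>0$, and $\Lambda_{\rm dec}(y)=y(2\tau)$. To go beyond this case, we use two notions.

\begin{definition}
A circuit is \emph{reversible} if every input can be continued to a restoring input. It is \emph{obstructed} if every restoring input gives $y\equiv0$, while $h(\hat u)\neq0$ for some $\|\hat u\|\le U$.
\end{definition}

Since $h(0)=0$, Problem~\ref{prob} has no solution for an obstructed circuit, whatever the decoder. For positive weights, the condition on $h$ is automatic, as $h(\epsilon\one)\ne0$ for $\epsilon>0$.

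\section{OBSTRUCTIONS}\label{sec:obs}
Our aim is to find a function of the fluxes that can only increase. The idea is to let the rows of an array form a finite difference of even order $d$. This cancels all Taylor terms of $\sigma$ of order below $d$, and the cancellation persists while the memductances change.

\begin{lemma}\label{lem:cube}
Let $d\ge2$ be even and $r>0$. Let $\sigma$ be $d$ times continuously differentiable on $[-r,r]$, with $|\sigma^{(d)}|\ge\kappa>0$ there. Consider a circuit with widths $(1,d,2^d,1)$ and $dW_+\bar P\le r$. Index the second hidden layer by $b\in\{0,1\}^d$ and suppose that, for some $\delta\geq0$,
\[
|\varphi^2_{0,bj}-b_j|\le\delta\quad\text{for all } b \text{ and } j\in[d].
\]
Define
\begin{align*}
\Xi&=\operatorname{sign}(\sigma^{(d)}(0))\sum_b(-1)^{|b|}p_b^2,\\
\Delta_j&=\big(W(p_j^1+1)-W(p_j^1)\big)P_j^1.
\end{align*}
Then, for every input,
\begin{equation}\label{eq:drift}
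\dot\Xi\ge\kappa\prod_{j=1}^d|\Delta_j|-2^dd\,\eta\beta\bar P\delta.
\end{equation}
The product is positive whenever $u\neq0$.
\end{lemma}

\begin{proof}
First let $\delta=0$. With $A=\sum_jW(p_j^1)P_j^1$, we have $J_b^2=A+b^\top\Delta$ at all times. The fundamental theorem of calculus, applied in each of the $d$ variables, gives
\begin{multline*}
\sum_b(-1)^{d-|b|}\sigma(A+b^\top\Delta)\\
=\Big(\prod_{j=1}^d\Delta_j\Big)\int_{[0,1]^d}\sigma^{(d)}(A+\theta^\top\Delta)\,\mathrm d\theta.
\end{multline*}
The argument of $\sigma^{(d)}$ is a convex combination of the currents $J_b^2$, and $|J_b^2|\le dW_+\bar P\le r$. The integral therefore has the sign of $\sigma^{(d)}(0)$ and absolute value at least $\kappa$. Since there is one input and the memductances are positive, each $P_j^1$ has the sign of $u$. So does each $\Delta_j$, because $W$ is strictly increasing. As $d$ is even, $\prod_j\Delta_j=\prod_j|\Delta_j|$ and $(-1)^{d-|b|}=(-1)^{|b|}$. With $\dot p_b^2=\sigma(J_b^2)$, this proves the lemma for $\delta=0$.

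For $\delta>0$, note that $P^1$ and $p^1$ do not depend on $\varphi_0^2$. The perturbation thus changes each $J_b^2$ by at most $d\beta\bar P\delta$, and each of the $2^d$ terms of $\dot\Xi$ by at most $\eta$ times this amount.
\end{proof}

This leads to the main result.

\begin{theorem}\label{thm:main}
Let $\sigma$ be real analytic, and suppose that $\sigma$ is bounded or $U<\infty$. Then, Problem~\ref{prob} is solvable for every circuit if and only if $\sigma$ is odd. More precisely, if $\sigma$ is not odd, then $\sigma^{(d)}(0)\ne0$ for some even $d\ge2$, and the following hold.
\begin{enumerate}
\item There is $W^*>0$ such that, for every admissible memristor with $W_+\le W^*$, some circuit with widths $(1,d,d+1,1)$ and initial fluxes in $\{0,1\}$ is obstructed.
\item If weights are stored in pairs, then, for every admissible memristor, some circuit with widths $(1,1,2,1)$ is obstructed.
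\end{enumerate}
\end{theorem}

\begin{proof}
Sufficiency of oddness is \cite[Theorem~1]{HWB25}. Suppose that $\sigma$ is not odd. Then $\sigma_e(x):=\sigma(x)+\sigma(-x)$ is a nonzero even analytic function with $\sigma_e(0)=0$, which gives the existence of $d$.

For item 1), choose $r$ and $\kappa$ as in Lemma~\ref{lem:cube}. By \eqref{eq:small}, there is $W^*>0$ such that $W_+\le W^*$ implies $dW_+\bar P\le r$. Take the circuit of the lemma with $\delta=0$, $\varphi_0^1=0$, and $\varphi_0^3=0$. All $\Delta_j$ are now equal, so $J_b^2$ and $p_b^2$ depend only on $k=|b|$. Keep one neuron for each $k\in\{0,\ldots,d\}$. In this smaller circuit, \eqref{eq:drift} holds for
\[
\Xi=\operatorname{sign}(\sigma^{(d)}(0))\sum_{k=0}^d(-1)^k\binom dk\varphi^3_{1k}.
\]
An input that is not identically zero is nonzero on an interval, and so gives $\Xi(T)>\Xi(0)$. Hence, only $u\equiv0$ is restoring.

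For item 2), choose $r>0$ such that $\sigma_e$ has one strict sign on $0<|x|\le r$. Choose $\gamma>0$ with $\beta\gamma\bar P\le r$. Give the pair in the first layer the initial fluxes $(1,0)$. Give the two pairs in the second layer the fluxes $(\gamma,0)$ and $(0,\gamma)$, and those in the third layer $(1,0)$ and $(0,1)$. At all times,
\[
J_1^2=-J_2^2=\big(W(p^1+\gamma)-W(p^1)\big)P^1\in[-r,r].
\]
The derivative of $p_1^2+p_2^2$ is $\sigma_e(J_1^2)$. A restoring input must therefore have $J^2\equiv0$, and hence $y\equiv0$. Finally, $\hat u>0$ gives $J_1^2>0$ at the initial state. The third-layer current is then a positive multiple of $\sigma(J_1^2)-\sigma(-J_1^2)>0$, so $h(\hat u)>0$.
\end{proof}

The weights in these examples are special. However, the obstruction also rules out approximate restoration, and it makes restoration slow for all nearby weights.

\begin{corollary}\label{cor:time}
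In the setting of Lemma~\ref{lem:cube}, fix $\varphi_0^1$, $\tau>0$, and $0<|\hat u|\le U$. There are $c_1,c_2>0$, independent of $\delta$, $\varphi_0^2$, and $\varphi_0^3$, such that every input on $[0,T)$ that equals $\hat u$ on $[0,\tau)$ satisfies
\[
\|\varphi^3(T)-\varphi_0^3\|\ge c_1-c_2\delta T.
\]
In particular, for $\delta>0$, restoration requires $T\ge c_1/(c_2\delta)$.
\end{corollary}

\begin{proof}
Integrate \eqref{eq:drift} and use $\Xi(0)=0$ and $\Xi(T)\le2^d\|p^2(T)\|$. This gives the claim with $c_1=2^{-d}\kappa\int_0^\tau\prod_j|\Delta_j|\,\mathrm dt$ and $c_2=d\eta\beta\bar P$.
\end{proof}

\section{RESTORATION}\label{sec:rest}
We now ask whether the second hidden layer and the special weights in Theorem~\ref{thm:main} are needed. We use two lemmas, proved in Appendices~\ref{app:control} and~\ref{app:conv}. The first reduces reversibility to a condition at a single value of $z$.

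\begin{lemma}\label{lem:control}
Suppose that there is $z^*$ for which $c=0$ is the only vector satisfying
\begin{equation}\label{eq:half}
c^\top F(p,z^*,u)\ge0\quad\text{for all }p\in\R^{n_0},\ \|u\|\le U.
\end{equation}
Then, the circuit is reversible. Moreover, Problem~\ref{prob} has a solution in which $\Lambda_{\rm enc}(\hat u)$ starts with a pulse of value $\hat u$ and $\Lambda_{\rm dec}(y)=y(0)$.
\end{lemma}

\begin{lemma}\label{lem:conv}
Let $\psi:\R\to\R$ be bounded, continuous, and nonconstant, with a limit at $-\infty$. Let $\nu$ be a signed measure with $\int e^{|a|/2}\,\mathrm d|\nu|(a)<\infty$. If $\int\psi(t+a)\,\mathrm d\nu(a)$ is constant in $t$, then $\nu=0$. In particular, for distinct $a_1,\ldots,a_N$, the sum $\sum_kc_k\psi(t+a_k)$ is constant only if $c=0$.
\end{lemma}

\subsection{One hidden layer}
For $L=2$, condition \eqref{eq:half} is settled by the next lemma, proved in Appendix~\ref{app:shallow}.

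\begin{lemma}\label{lem:shallow}
Suppose that $\rho$ takes both signs, and let $a_1,\ldots,a_N\in\R^n$ be distinct. If
\[
\Phi(p,u):=\sum_{k=1}^Nc_k\,\rho\big(W(a_k+p)^\top u\big)\ge0
\]
for all $p,u\in\R^n$, then $c=0$.
\end{lemma}

The resulting criterion involves neither the widths, nor the weights, nor the memristor.

\begin{theorem}\label{thm:shallow}
Let $U=\infty$. A circuit with $L=2$ is reversible if and only if $\rho\equiv0$ or $\rho$ takes both signs. In that case, Problem~\ref{prob} is solvable with $\Lambda_{\rm dec}(y)=y(0)$. This includes every bounded $\sigma$.
\end{theorem}

\begin{proof}
Suppose that $\rho\not\equiv0$ does not change sign. By \eqref{eq:pz}, $z_1^1$ is monotone under all inputs. A constant input with $\rho(J_1^1(0))\ne0$ changes it strictly, and so has no restoring continuation.

If $\rho\equiv0$, then $z$ is constant and every input with zero integral is restoring. Both claims follow.

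Now let $\rho$ take both signs. Hidden neurons with equal rows in $\varphi_0^1$ have equal voltages at all times. Deleting duplicates therefore does not change the set of restoring inputs, and we may assume that the rows $a_k^\top$ of $\varphi_0^1$ are distinct. Then $c^\top F=\Phi$, so Lemmas~\ref{lem:shallow} and~\ref{lem:control} apply.

Finally, let $\sigma$ be bounded. If $s>0$, then $\rho(x)\to\mp\infty$ as $x\to\pm\infty$. If $s=0$, then $\rho=\sigma$. In both cases, $\rho$ takes both signs.
\end{proof}

Hence, for bounded $\sigma$ and $U=\infty$, the depth in item 1) of Theorem~\ref{thm:main} is the smallest possible.

\subsection{Generic weights}
\begin{definition}
A circuit is \emph{separated} if each of $\hat M^1,\ldots,\hat M^{L-1}$ has a column with pairwise distinct entries.
\end{definition}

This holds for all weights outside a finite union of hyperplanes. For such circuits, the parity of one Taylor term can take the place of oddness.

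\begin{theorem}\label{thm:generic}
Let $\sigma(x)=sx+\alpha x^m+o(x^m)$ as $x\to0$, with $s>0$, $\alpha\ne0$, and an integer $m\ge2$.
\begin{enumerate}
\item If $m$ is odd, then, for every $U$, every separated circuit is reversible, and Problem~\ref{prob} is solvable for it with $\Lambda_{\rm dec}(y)=y(0)$.
\item Let $m$ be even, and let $\sigma$ be bounded or $U<\infty$. For any widths with $L\ge3$, there is $W^*>0$ such that every circuit with these widths and $W_+\le W^*$ is obstructed.
\end{enumerate}
\end{theorem}

\begin{proof}
For item 2), choose $r>0$ such that $\alpha\rho(x)>0$ on $0<|x|\le r$. By \eqref{eq:small}, we have $\|J^2\|\le n_1W_+\bar P\le r$ for small $W_+$. Since $\dot z^2=\rho(J^2)$, a restoring input has $J^2\equiv0$ and thus $y\equiv0$.

For item 1), define the following functions of $(p,z)$:
\[
\lambda^1=W(\varphi^1)\one,\qquad\lambda^\ell=sW(\varphi^\ell)\lambda^{\ell-1}.
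\]
Their entries lie between positive constants, and $\lambda^\ell$ depends only on $p,z^1,\ldots,z^{\ell-1}$. For $u=\epsilon\one$, we have $J^\ell=\epsilon\lambda^\ell+o(\epsilon)$, and so
\[
F_k^\ell(p,z,\epsilon\one)=\alpha\epsilon^m(\lambda_k^\ell)^m+o(\epsilon^m).
\]
As $m$ is odd and $\epsilon$ can have either sign, \eqref{eq:half} implies $\sum_{\ell,k}c_k^\ell\,\lambda_k^\ell(p,z^*)^m=0$ for all $p$. By Lemma~\ref{lem:control}, it suffices to prove the following for $\ell=L-1$: one can choose $z^1,\ldots,z^{\ell-1}$ such that the functions
\begin{equation}\label{eq:family}
p\mapsto(\lambda_k^i)^m,\qquad i\in[\ell],\ k\in[n_i],
\end{equation}
are linearly independent. We use induction on $\ell$.

Relabel the neurons so that, in each array $\ell<L$, the numbers $a_k^\ell:=\varphi^\ell_{0,k1}$ are distinct. Define
\[
\psi_\ell(x)=\big(W(x)+(n_{\ell-1}-1)W_+\big)^m,
\]
and note that Lemma~\ref{lem:conv} applies to $\psi_\ell$. For $\ell=1$, take a linear relation with coefficients $c_k$, and let $p_j\to\infty$ for all $j>1$. This gives $\sum_kc_k\psi_1(p_1+a_k^1)=0$ for all $p_1$, so $c=0$.

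Now let $\ell\ge2$, and fix $z^1,\ldots,z^{\ell-2}$ by the induction hypothesis. We will use $z^{\ell-1}$ to place the transition of array $\ell$ where the earlier arrays are saturated. Along the line $p=t\one$, with $z$ fixed, \eqref{eq:z} gives
\begin{equation}\label{eq:line}
\tfrac{\mathrm d}{\mathrm dt}p^i=s\lambda^i,\qquad i\in[\ell-1].
\end{equation}
All fluxes in the arrays $1,\ldots,\ell-1$ therefore tend to $\infty$ with $t$. Consequently, $\lambda^i\to\bar\lambda^i\one$ for $i<\ell$, with constants $\bar\lambda^i>0$. These fluxes and functions do not depend on $z^{\ell-1}$.

For $R\in\mathbb N$, choose $z^{\ell-1}$ such that $p^{\ell-1}=(0,R,\ldots,R)^\top$ at $t=R$. Put $\gamma=s\bar\lambda^{\ell-1}$, fix $\theta\in\R$, and evaluate at $t=R+\theta$. By \eqref{eq:line}, as $R\to\infty$, the first entry of $p^{\ell-1}$ tends to $\gamma\theta$ and the others tend to $\infty$. Hence,
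\begin{equation}\label{eq:limit}
(\lambda_k^\ell)^m\to\gamma^m\psi_\ell(\gamma\theta+a_k^\ell).
\end{equation}

Suppose that \eqref{eq:family} is dependent for every $R$, with a coefficient vector $c(R)$ of norm one. Along a subsequence, $c(R)\to c\ne0$. Evaluate the relations at $p=(R+\theta)\one$ and pass to the limit. The layers $i<\ell$ contribute a constant, so \eqref{eq:limit} shows that $\sum_kc_k^\ell\psi_\ell(\gamma\theta+a_k^\ell)$ is constant in $\theta$. By Lemma~\ref{lem:conv}, $c^\ell=0$. Next, evaluate the relations at any fixed $p$. Since $\lambda^\ell$ is bounded uniformly in $R$, the limit is $\sum_{i<\ell}\sum_kc_k^i(\lambda_k^i)^m=0$. The induction hypothesis now gives $c=0$, a contradiction.
\end{proof}

\begin{remark}
The circuits of Lemma~\ref{lem:cube} can be separated for arbitrarily small $\delta>0$. When $m$ is odd, they are then reversible by Theorem~\ref{thm:generic}. By Corollary~\ref{cor:time}, however, the time needed to undo a fixed pulse grows at least like $1/\delta$. For odd $\sigma$, a pulse is undone in its own duration, whatever the weights.
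\end{remark}

\section{CIRCUIT-INDEPENDENT INPUTS}\label{sec:univ}
The inputs of Section~\ref{sec:rest} depend on the weights and on $W$, whereas the block signal of \cite{HWB25} depends on neither. We now show that this independence forces oddness. One hidden neuron suffices, and $\sigma$ need not be analytic or bounded.

\begin{theorem}\label{thm:univ}
Let the input $u$ be equal, on an interval of positive length, to a vector $\hat u$ with a positive and a negative entry. If $u$ is restoring for every circuit with widths $(n_0,1,1)$, then $\sigma$ is odd.
\end{theorem}

\begin{proof}
Let $w\in\R^{n_0}$ have positive entries. Choose an admissible $W$ and $a\in\R^{n_0}$ with $W(a)=w$. For $\epsilon>0$, use the memductance $x\mapsto W(\epsilon x)$ and $\varphi_0^1=a^\top/\epsilon$. Restoration of the second array means that $\int_0^T\sigma(W(a+\epsilon p)^\top u)\,\mathrm dt=0$. Letting $\epsilon\to0$ gives
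\begin{equation}\label{eq:frozen}
\int_0^T\sigma(w^\top u(t))\,\mathrm dt=0.
\end{equation}

Since $\hat u$ has mixed signs, there is $w_*$ with positive entries and $w_*^\top\hat u=0$. Put $\xi(t)=w_*^\top u(t)$ and $\zeta(t)=\hat u^\top u(t)$, and fix $x\in\R$. For all $R$ above some $R_0$, \eqref{eq:frozen} applies to $Rw_*$ and $Rw_*\pm x\hat u$. Thus,
\[
\int_0^T\big[\sigma(R\xi+x\zeta)-2\sigma(R\xi)+\sigma(R\xi-x\zeta)\big]\mathrm dt=0.
\]
The integrand is bounded by $2\eta|x\zeta|$. Average it over $R\in[R_0,R_0+K]$ and let $K\to\infty$. Where $\xi(t)=0$, it equals $\sigma_e(x\zeta)$, with $\sigma_e(v)=\sigma(v)+\sigma(-v)$ as before. Where $\xi(t)\ne0$, it equals $D(R\xi)-D(R\xi-x\zeta)$ for the bounded function $D(v)=\sigma(v+x\zeta)-\sigma(v)$. Its integral over $R$ is then bounded in $K$, so its average tends to zero. By dominated convergence,
\begin{equation}\label{eq:even}
\int_{\mathcal T}\sigma_e(x|\zeta(t)|)\,\mathrm dt=0\quad\text{for all }x,
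\end{equation}
where $\mathcal T=\{t:\xi(t)=0,\ \zeta(t)\ne0\}$. This set contains the interval on which $u=\hat u$.

Let $\psi(v)=e^{-v}\sigma_e(e^v)$. It is bounded and continuous, and it tends to zero at $-\infty$ because $\sigma_e'(0)=0$. Let $\nu$ be the image of the measure $|\zeta(t)|\,\mathrm dt$ on $\mathcal T$ under $t\mapsto\log|\zeta(t)|$. Then $\nu\ne0$ and
\[
\int e^{|a|/2}\,\mathrm d\nu(a)=\int_{\mathcal T}\max\{|\zeta|^{1/2},|\zeta|^{3/2}\}\,\mathrm dt<\infty.
\]
For $x=e^v$, \eqref{eq:even} reads $\int\psi(v+a)\,\mathrm d\nu(a)=0$. By Lemma~\ref{lem:conv}, $\psi$ must be constant, and hence zero. Therefore, $\sigma_e\equiv0$.
\end{proof}

\begin{remark}
The mixed signs are needed. Let $U=\infty$, and take $\sigma(x)=\tanh x$ for $x\ge0$ and $\sigma(x)=2\tanh(x/2)$ for $x<0$. Then $\sigma(-2x)=-2\sigma(x)$ for $x\ge0$. If $\hat u$ has nonnegative entries, replacing it by $-2\hat u$ multiplies all voltages in \eqref{eq:circuit} by $-2$. Applying $\hat u$ for time $2\tau$ and $-2\hat u$ for time $\tau$ therefore restores every circuit.
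\end{remark}

\section{APPLICATIONS}\label{sec:app}
\subsection{Application 1 - academic example}
Let $U=\infty$ and
\[
\sigma(x)=\tanh x+\tfrac15\tanh^4x=x-\tfrac13x^3+\tfrac15x^4+O(x^5).
\]
With $v=\tanh x$, we have $\sigma'=(1-v^2)(1+\tfrac45v^3)$. So Assumption~\ref{as:sigma} holds, and $\bar P=6/5$. Furthermore,
\[
\frac{\sigma^{(4)}(x)}{1-v^2}=16v-24v^3+\frac{24-456v^2+1240v^4-840v^6}{5},
\]
which gives $\sigma^{(4)}>2$ on $[-0.1,0.1]$. Take $W(\varphi)=(2+\arctan\varphi)/200$, a scaled version of the memristor in the examples of \cite{HWB25}. Then $4W_+\bar P<0.1$.

Consider the widths $(1,4,5,1)$, with $\varphi_0^1=0$, $\varphi_0^3=0$, and
\[
\varphi_0^2=\begin{bmatrix}0&0&0&0\\1&0&0&0\\1&1&0&0\\1&1&1&0\\1&1&1&1\end{bmatrix}.
\]
By the proof of Theorem~\ref{thm:main}, every nonzero input strictly increases
\[
\varphi^3_{11}-4\varphi^3_{12}+6\varphi^3_{13}-4\varphi^3_{14}+\varphi^3_{15}.
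\]
This circuit cannot be evaluated non-invasively. On the other hand, $m=3$, so Theorem~\ref{thm:generic} shows that the same architecture can be for almost all weights. By Theorem~\ref{thm:shallow}, so can every circuit with this activation function and one hidden layer.

\subsection{Application 2 - common activation functions}
The rectifier $\max\{x,0\}$, the SiLU $x/(1+e^{-x})$, and the GELU $\tfrac x2(1+\operatorname{erf}(x/\sqrt2))$ all vanish at zero and satisfy $\sigma(x)>x/2$ for $x\ne0$. They fall outside Assumption~\ref{as:sigma}, but the identity
\[
\tfrac{\mathrm d}{\mathrm dt}\big(p^1-\tfrac12g(\varphi^1)\one\big)=\sigma(J^1)-\tfrac12J^1
\]
still holds. A restoring input must have $J^1\equiv0$, and hence $y\equiv0$, whereas $h(\epsilon\one)\neq0$ for $\epsilon>0$. For these functions, every circuit \eqref{eq:circuit} with a hidden layer is obstructed.

Next, consider a hyperbolic tangent with an offset $b_0\neq0$, shifted to vanish at zero:
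\[
\sigma(x)=\tanh(x+b_0)-\tanh b_0.
\]
This function is bounded and has $m=2$. Let $U=\infty$. By Theorem~\ref{thm:shallow}, every circuit with one hidden layer allows non-invasive inference. By Theorem~\ref{thm:generic}, a second hidden layer makes it impossible for all weights once $W_+$ is small enough, depending on $b_0$ and the widths.

\section{CONCLUSIONS}\label{sec:concl}
We have studied how far the oddness assumption in non-invasive inference can be relaxed. Among bounded analytic activation functions, it cannot be relaxed at all if every network and every admissible memristor is to be covered. It is also forced by circuit-independent inputs that present vectors of mixed signs. With one hidden layer and no amplitude limit, it can be replaced by a crossing of the tangent at the origin. For generic weights, it can be replaced by a positive slope and a first nonlinear Taylor term of odd order.

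Two questions remain. Our restoring inputs come from an existence argument that uses the model of the circuit, and a fast feedback construction would be useful. We also leave open which large memductances admit obstructed circuits with positive weights for a given bounded activation function.

\section{APPENDIX}
\subsection{Proof of Lemma~\ref{lem:control}}\label{app:control}
All inputs in this proof are piecewise constant. The final state of \eqref{eq:pz} depends continuously on their values and durations, and on the initial state.

\emph{Step 1: local steering.} By hypothesis, the convex cone generated by the vectors $F(p,z^*,u)$ lies in no closed half-space through the origin, so it is the whole space. Write each coordinate vector and its negative as a nonnegative combination of finitely many vectors $v_i=F(\pi_i,z^*,u_i)$, $i\in[N]$. Splitting the entries of a vector $v$ into positive and negative parts gives continuous functions $\tau_i(v)\ge0$ with
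\[
\sum_i\tau_i(v)v_i=v,\qquad\sum_i\tau_i(v)=O(\|v\|).
\]

Let $0<\delta\le1$ and $B=\{z:\|z-z^*\|\le\delta\}$. For $z_0\in B$ and $\|v\|\le3\delta$, start at $(0,z_0)$ and apply the following input. For $i=1,\ldots,N$, move $p$ to $\pi_i$ by a constant input of duration $\Theta$, and then apply the pulse $u_i$ for time $\tau_i(v)$. Finally, move $p$ to $0$ in time $\Theta$.

The $N+1$ moves have length at most a constant $D$ that does not depend on $\delta$. By \eqref{eq:slow}, they change $z$ by at most $(N+1)D\,\omega(D/\Theta)$ in total. Choose $\Theta$ so large that this is at most $\delta^2$ and $D/\Theta\le U$. The pulses have total duration $O(\delta)$, so $\|z-z^*\|=O(\delta)$ throughout. During pulse $i$, we also have $\|p-\pi_i\|=O(\delta)$, and therefore $\dot z=v_i+O(\delta)$. The final state is thus $(0,z_0+v+E(v))$, where $E$ is continuous and $\|E(v)\|\le C\delta^2$. Here, $C$ does not depend on $\delta$, $z_0$, or $v$.

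Fix $\delta$ with $C\delta\le1$. For $z_1\in B$, the map $v\mapsto z_1-z_0-E(v)$ sends the cube $\|v\|\le3\delta$ into itself, and has a fixed point by Brouwer's theorem. Hence, any point of $\{0\}\times B$ can be steered to any other, within a common time bound.

\emph{Step 2: global steering.} Let $\Sigma_\ell$ be the subsystem of \eqref{eq:pz} with state $(p,z^1,\ldots,z^\ell)$. We show by induction that any state of $\Sigma_\ell$ can be steered to any other. This is clear for $\Sigma_0$. Suppose that it holds for $\Sigma_{\ell-1}$, and let $x^*$ be the projection of $(0,z^*)$ onto the state space of $\Sigma_{\ell-1}$.

The increment of $z^\ell$ under an input does not depend on the initial value of $z^\ell$. By Step~1, loops of $\Sigma_{\ell-1}$ at $x^*$ produce every increment of norm at most $\delta$. By repetition, they produce every increment. Now steer $\Sigma_{\ell-1}$ from its initial state to $x^*$ and on to its target. This leaves some error in $z^\ell$, which is cancelled by inserting a suitable loop at $x^*$. The induction is complete, and the case $\ell=L-1$ gives reversibility.

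\emph{Step 3: a common duration.} Given a state $x$, take an input that steers it to $(0,z^*)$. Follow it by the constant input of unit duration that resets $p$ to $0$. This steers a sufficiently small neighborhood of $x$ into $\{0\}\times B$ and respects the limit $U$. From there, Step~1 leads to $(0,z^*)$, and a fixed input leads to the initial state of the circuit. By a finite covering, the states in any compact set can be restored within a common time.

Let $\Lambda_{\rm enc}(\hat u)$ apply $\hat u$ for time $1/\max\{1,\|\hat u\|\}$. By \eqref{eq:slow}, the resulting states lie in a compact set that does not depend on $\hat u$. Restore them as above, and append zero input up to a common time $T$. Then $y(0)=h(\hat u)$, as required. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:conv}}\label{app:conv}
Suppose that $\nu\ne0$. After subtracting a constant, $\psi$ tends to zero at $-\infty$. By dominated convergence, the constant value of the integral is then zero. The function $G(f)=\int e^{\mathrm ifa}\,\mathrm d\nu(a)$ is analytic for $|\operatorname{Im}f|<1/2$ and is not identically zero, so its real zeros are isolated. All its derivatives are bounded on $\R$. Taking Fourier transforms of tempered distributions gives $G\widehat\psi=0$. Hence, $\widehat\psi$ is supported on the zeros of $G$.

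Let $\chi$ be a Schwartz function with integral one and compactly supported Fourier transform. Then $\chi*\psi$ is bounded and its Fourier transform has finite support, so it is a trigonometric polynomial. It tends to zero at $-\infty$, and therefore vanishes identically. Replacing $\chi(t)$ by $R\chi(Rt)$ and letting $R\to\infty$ gives $\psi\equiv0$, a contradiction. For the last statement, take $\nu$ with mass $c_k$ at $a_k$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:shallow}}\label{app:shallow}
Put $q=W_-/W_+\in(0,1)$. We first make an observation. If $f:\R\to\R$ is continuous and nonconstant, then $t\mapsto f(W(t)u)$ is nonconstant for some $u\in\R$, so that Lemma~\ref{lem:conv} applies to it. Indeed, otherwise $f(x)=f(qx)$ for all $x$, and iteration gives $f\equiv f(0)$. We now use induction on $n$.

Let $n=1$. Letting $p\to\infty$ gives $(\sum_kc_k)\rho(W_+u)\ge0$ for all $u$, and so $\sum_kc_k=0$. Fix $u$, and put $\psi(p)=\rho(W(p)u)$ and $\mu=\sum_kc_ka_k$. As $R\to\infty$,
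\begin{align*}
\int_{-R}^R\Phi(p,u)\,\mathrm dp&=\sum_kc_k\int_{-R}^R\big(\psi(p+a_k)-\psi(p)\big)\mathrm dp\\
&\to\mu\big(\rho(W_+u)-\rho(W_-u)\big).
\end{align*}
Thus, $\mu\rho(x)\ge\mu\rho(qx)$ for all $x$, and iteration gives $\mu\rho(x)\ge0$. Since $\rho$ takes both signs, $\mu=0$. The nonnegative continuous function $\Phi(\cdot,u)$ then has integral zero, so $\Phi\equiv0$. The observation with $f=\rho$ and Lemma~\ref{lem:conv} give $c=0$.

Let $n\ge2$, and let a tilde denote deletion of the last coordinate. Put $w_k=W(\tilde a_k+\tilde p)$. Set $u_n=0$ and group the terms with equal $\tilde a_k$. By the induction hypothesis, the coefficients in each group sum to zero. Hence, $\Phi$ attains its minimum value zero wherever $u_n=0$. Its derivative in $u_n$ vanishes there, that is,
\[
\sum_kc_kW(a_{kn}+p_n)\,\rho'(w_k^\top\tilde u)=0.
\]
Apply Lemma~\ref{lem:conv} in the variable $p_n$, with $\psi=W$. For each set $K=\{k:a_{kn}=a\}$, $a\in\R$, we obtain
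\begin{equation}\label{eq:ridge}
\sum_{k\in K}c_k\,\rho'(w_k^\top\tilde u)=0\quad\text{for all }\tilde p,\tilde u.
\end{equation}
The vectors $\tilde a_k$, $k\in K$, are distinct, and $\rho'$ is bounded, continuous, and nonconstant. If $n=2$, the observation with $f=\rho'$ and Lemma~\ref{lem:conv} give $c_k=0$ for $k\in K$.

If $n\ge3$, take $\tilde p=(R,0,\ldots,0)^\top$. For large $R$, no two of the vectors $w_k$, $k\in K$, are parallel. To see this, suppose that $w_k=\gamma w_l$ with $k\ne l$. Then $\gamma\ne1$, as $W$ is injective. The second coordinates determine $\gamma$ independently of $R$, whereas the ratio of the first coordinates tends to one.

Fix such an $R$ and $k\in K$. For each $l\in K\setminus\{k\}$, choose $v_l$ with $w_l^\top v_l=0$ and $w_k^\top v_l=1$. Take successive differences of \eqref{eq:ridge} in $\tilde u$ with the steps $\theta v_l$, where $\theta\in\R$. This removes every term except the $k$-th. If $c_k\ne0$, it follows that all differences of $\rho'$ of order $\#K-1$ and step $\theta$ vanish. The sequence $\rho'(i\theta)$, $i\in\mathbb Z$, is then a bounded polynomial in $i$, and so is constant. As $\theta$ is arbitrary, $\rho'$ is constant, a contradiction. Hence, $c=0$. \hfill$\square$

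\begin{thebibliography}{99}
\bibitem{Sebastian} A. Sebastian, M. Le Gallo, R. Khaddam-Aljameh, and E. Eleftheriou, ``Memory devices and applications for in-memory computing,'' \emph{Nature Nanotechnology}, vol.~15, no.~7, pp.~529--544, 2020.
\bibitem{Chua} L. O. Chua, ``Memristor---the missing circuit element,'' \emph{IEEE Trans. Circuit Theory}, vol.~18, no.~5, pp.~507--519, 1971.
\bibitem{Ho} Y. Ho, G. M. Huang, and P. Li, ``Dynamical properties and design analysis for nonvolatile memristor memories,'' \emph{IEEE Trans. Circuits Syst. I}, vol.~58, no.~4, pp.~724--736, 2011.
\bibitem{HWB24} H. M. Heidema, H. J. van Waarde, and B. Besselink, ``Learning in memristive electrical circuits,'' arXiv:2409.15136, 2024.
\bibitem{HWB25} H. M. Heidema, H. J. van Waarde, and B. Besselink, ``Learning in memristive neural networks,'' arXiv:2507.15324, 2025.
\bibitem{CF} F. Corinto and M. Forti, ``Memristor circuits: Flux-charge analysis method,'' \emph{IEEE Trans. Circuits Syst. I}, vol.~63, no.~11, pp.~1997--2009, 2016.
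\bibitem{Sussmann} H. J. Sussmann, ``A general theorem on local controllability,'' \emph{SIAM J. Control Optim.}, vol.~25, no.~1, pp.~158--194, 1987.
\bibitem{BM18} K. Beauchard and F. Marbach, ``Quadratic obstructions to small-time local controllability for scalar-input differential systems,'' arXiv:1705.07991, 2017.
\bibitem{BM26} K. Beauchard and F. Marbach, ``Factor-parity Hall sets and controllability,'' arXiv:2609.04056, 2026.
\bibitem{Coron} J.-M. Coron, \emph{Control and Nonlinearity}. American Mathematical Society, 2007.
\bibitem{DS} P. Diaconis and M. Shahshahani, ``On nonlinear functions of linear combinations,'' \emph{SIAM J. Sci. Stat. Comput.}, vol.~5, no.~1, pp.~175--191, 1984.
\bibitem{ER} G. A. Edgar and J. M. Rosenblatt, ``Difference equations over locally compact abelian groups,'' \emph{Trans. Amer. Math. Soc.}, vol.~253, pp.~273--289, 1979.
\end{thebibliography}

\end{document}
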